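\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{Finite-Time Stability of Hybrid Systems with One Actuated Linear Mode: How Long Must It Be Active?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a finite-time convergent mode can be designed to overcome unstable modes through its cumulative activation time alone. We consider one controllable linear mode, finitely many unactuated linear modes and linearly bounded jumps. The unactuated time and the number of jumps are bounded, and no dwell time is imposed. We introduce a rational index $\theta\geq0$ of the system matrices, and prove that an activation time that vanishes with the size $r$ of the initial state is achievable by continuous state feedback if and only if $\theta<1$. If $\theta=0$, a power of $r$ suffices. If $0<\theta<1$, the optimal activation time has the exact order $(\ln(1/r))^{1-1/\theta}$. This regime needs at least two inputs, and every rational $\theta\in(0,1)$ occurs. The feedback is constructed explicitly, and the upper bounds persist locally under higher-order nonlinear terms.
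\end{abstract}

\section{Introduction}
A hybrid system may have to be brought to rest although only one of its modes can be controlled. The other modes, and the jumps, can then undo what the controller has achieved. For background on such systems we refer to \cite{goebel}. For exponential stability, a classical remedy is to combine an average dwell time with a lower bound on the fraction of time spent in the stable modes \cite{zhai}.

Finite-time stability (FTS) asks that solutions reach the origin exactly \cite{bhat}. Lyapunov conditions for FTS of hybrid systems are given in \cite{li}. Garg and Panagou \cite{gp1,gp2} allow unstable modes and put forward an attractive principle: one FTS mode is enough, provided that it is active for a cumulative time $\gamma(\|x_0\|)$, where $\gamma(r)\to0$ as $r\to0$. Their conditions are sufficient only. They assume a dwell time in the FTS mode, as well as bounds on the accumulated increments of Lyapunov functions along solutions. They do not say for which plants the principle can be enforced by feedback, or how small $\gamma$ can be.

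Recent synthesis results address the case where every mode can be steered to the origin. In \cite{labbadi}, the authors give sufficient conditions, based on homogeneity, for switched linear systems whose modes are all controllable. In \cite{picchiotti}, the authors characterize fixed-time stabilizability of discrete-time switched linear systems under arbitrary switching. On the negative side, the authors of \cite{chitour} show that linear feedback cannot give a planar single-input system an arbitrary decay rate if its input is off for most of the time. The underlying difficulty is peaking \cite{sussmann}: a fast controller makes some coordinates much larger than others, and a switch at that moment can be very harmful.

In this paper, we settle both questions for one controllable linear mode with any number of inputs, finitely many unactuated linear modes and linearly bounded jumps. The unactuated time and the number of jumps are bounded, and the switching is otherwise arbitrary. The answer is governed by a rational number $\theta$, defined algebraically from the matrices. The principle can be enforced by continuous state feedback if and only if $\theta<1$. The activation time can be a power of $r=\|x_0\|$ if and only if $\theta=0$. For $0<\theta<1$, the best activation time is of order
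\[
\big(\ln(1/r)\big)^{1-1/\theta},
\]
with a lower bound that holds for every continuous feedback. To our knowledge, neither an exact criterion nor this logarithmic regime was known.

Our construction uses eigenvector assignment, as in robust pole placement \cite{kautsky}, and an implicitly defined Lyapunov function, as in \cite{korobov,polyakov}. The lower bound uses a norm defined by a supremum over trajectories, as in \cite{rota}, and Landau's inequality between derivatives \cite{landau}. The passage from degenerating norms to weighted flags is in the spirit of the Hilbert--Mumford criterion \cite{mumford}. The main new step is that two simple inequalities on such flags capture the effect of unavoidable peaking up to a constant factor (Lemmas \ref{lem:P} and \ref{lem:norm}).

Section \ref{sec:main} states the problem and proves the main result. Section \ref{sec:ex} computes the index in examples, and Section \ref{sec:con} concludes. The lemmas are proved in the appendices.

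\section{FTS of Hybrid Systems with Unstable Modes}\label{sec:main}

\subsection{Notations}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For symmetric matrices, $\preceq$ is the semidefinite order. The pseudoinverse of $B$ is $B^\dagger$. We write $f\asymp g$ if $f/g$ stays between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Overview of the problem}
The origin is FTS if it is Lyapunov stable and all nearby solutions reach it in finite time. A standard sufficient condition is $\dot U\leq-cU^\beta$ for a positive definite $U$ and some $\beta\in(0,1)$ \cite{bhat}. With $V=U^{1-\beta}/(c(1-\beta))$, this reads $\dot V\leq-1$ away from the origin, which is the form we use.

Consider the hybrid system with state $x\in\R^n$ and input $u\in\R^m$ given by
\begin{equation}\label{sys}
\begin{aligned}
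\dot x&=Ax+Bu &&\text{in mode }F,\\
\dot x&=D_ix &&\text{in mode }i\in\Sigma_u,\\
x^+&=g_j(x) &&\text{at a jump of type }j\in\Sigma_g,
\end{aligned}
\end{equation}
where $\Sigma_u\neq\emptyset$ and $\Sigma_g$ are finite. The matrices $D_i$ are arbitrary.

\begin{Assumption}\label{ass}
The pair $(A,B)$ is controllable, and there is $C_g>0$ with $\|g_j(x)\|\leq C_g\|x\|$ for all $x$ and $j$.
\end{Assumption}

This assumption is in force throughout. A \emph{feedback} is a continuous map $u=\kappa(x)$ with $\kappa(0)=0$. A \emph{solution} is a finite concatenation of flow intervals and jumps, in any order, with intervals of any length. For a solution, $\tau$ denotes the total time spent in mode $F$, and $\nu$ denotes the total time spent in the other modes plus the number of jumps.

\begin{Definition}
(\textbf{Activation time}): For $r,L>0$, let $\gamma_\kappa(r,L)\in(0,\infty]$ be the supremum of $\tau$ over all closed-loop solutions with $\|x_0\|\leq r$, $\nu\leq L$ and nonzero final state.
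\end{Definition}

Thus, as long as $\nu\leq L$, the state is at the origin once mode $F$ has been active for longer than $\gamma_\kappa(\|x_0\|,L)$, however this time is fragmented.

\subsection{Main result}
We identify $p\in\R^n$ with the output $p^Tx$, and put $\cN=\ker B^T$. For $p\in\cN$, the derivative of this output in mode $F$ is the output $A^Tp$, whatever the input. By controllability, $A^T$ is injective on $\cN$.

\begin{Definition}
(\textbf{Weight}): A weight is a map $w:\R^n\to\R\cup\{-\infty\}$ that equals $-\infty$ only at $0$ and whose sublevel sets are linear subspaces.
\end{Definition}

Equivalently, there are a basis $e_1,\dots,e_n$ and reals $w_1,\dots,w_n$ such that $w(\sum_a p_ae_a)=\max\{w_a:p_a\neq0\}$.

\begin{Definition}
(\textbf{Admissible weight}): A weight is admissible if, for all nonzero $p,q\in\cN$,
\begin{itemize}
\item[(W1)] $w(A^Tp)\geq w(p)+1$;
\item[(W2)] if $w(A^Tp-q)<w(q)$, then $2w(q)\leq w(p)+w(A^Tq)$.
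\end{itemize}
\end{Definition}

One should think of $\lambda^{w(p)}$ as the peak size of the output $p$ when mode $F$ converges at rate $\lambda$. Condition (W1) says that an output can decay at rate $\lambda$ only if its derivative is $\lambda$ times larger. Condition (W2) says that, along a chain of integrators, an inner loop cannot be slower than an outer loop.

\begin{Definition}
(\textbf{Index}): The degree of a weight $w$ is the least $d\geq0$ such that $w(D_i^Tp)\leq w(p)+d$ for all $p\in\R^n$ and $i\in\Sigma_u$. The index $\theta$ of \eqref{sys} is the infimum of the degrees of the admissible weights.
\end{Definition}

The index does not depend on the coordinates or on the jump maps.

\begin{Lemma}\label{lem:rat}
The index $\theta$ is finite and rational, and some admissible weight has degree $\theta$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:rat}.
\end{proof}

The next two lemmas show that the price of a convergence rate $\lambda$ in mode $F$ is a growth rate of order $\lambda^\theta$ in the other modes.

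\begin{Lemma}\label{lem:P}
There are constants $c_0,C_0,N>0$ and $\lambda_0\geq2$, and matrices $P\succ0$ and $Y$ depending smoothly on $\lambda\geq\lambda_0$, such that $AP+BY$ is symmetric and
\begin{align}
AP+BY&\preceq-c_0\lambda P,\label{P1}\\
\|P^{-1/2}D_iP^{1/2}\|&\leq C_0\lambda^\theta,\quad i\in\Sigma_u,\label{P2}\\
\|P^{-1/2}(\lambda\partial_\lambda P)P^{-1/2}\|&\leq C_0,\label{P3}\\
\|P\|,\ \|P^{-1}\|,\ \|Y\|&\leq\lambda^N.\label{P4}
\end{align}
\end{Lemma}
\begin{proof}
See Appendix \ref{app:P}.
\end{proof}

\begin{Lemma}\label{lem:norm}
There is $c_1>0$, depending only on $A$, $B$ and the $D_i$, with the following property. Suppose that a norm $\|\cdot\|_*$ on $\R^n$ and numbers $\lambda>0$, $\mu\geq1$ satisfy
\begin{align}
\lambda\|p\|_*&\leq\|A^Tp\|_*,\label{N1}\\
\|q\|_*&\leq\|A^Tp-q\|_*+2\sqrt{\|p\|_*\|A^Tq\|_*}\label{N2}
\end{align}
for all $p,q\in\cN$, and
\begin{equation}\label{N3}
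\|D_i^Tp\|_*\leq\mu\|p\|_*
\end{equation}
for all $p\in\R^n$ and $i\in\Sigma_u$. Then $\mu\geq c_1\lambda^\theta$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:norm}.
\end{proof}

We can now state the main theorem. In it, how small $r$ has to be may depend on the feedback and on $L$.

\begin{Theorem}\label{th:main}
Under Assumption \ref{ass}, the following hold for \eqref{sys}.
\begin{itemize}
\item[(i)] If $\theta=0$, there is a feedback such that, for every $L>0$ and all small $r$,
\[
\gamma_\kappa(r,L)\leq Cr^a,
\]
where $C,a>0$ depend on $L$. Every feedback satisfies $\gamma_\kappa(r,L)\geq c_\kappa r$ for some $c_\kappa>0$ and all small $r$.
\item[(ii)] If $0<\theta<1$, there is a feedback such that, for every $L>0$ and all small $r$,
\[
\gamma_\kappa(r,L)\leq C\big(\ln(1/r)\big)^{1-1/\theta},
\]
where $C$ depends on $L$. Every feedback satisfies, for every $L>0$ and all small $r$,
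\[
\gamma_\kappa(r,L)\geq cL^{1/\theta}\big(\ln(1/r)\big)^{1-1/\theta},
\]
where $c>0$ depends only on $A$, $B$ and the $D_i$.
\item[(iii)] If $\theta\geq1$, then $\inf_{r>0}\gamma_\kappa(r,L)>0$ for every feedback and every $L>0$.
\end{itemize}
Moreover, the feedbacks constructed for (i) and (ii) make the origin Lyapunov stable, uniformly over the solutions with $\nu\leq L$. Given $\eta>0$, they can be chosen so that in addition $\gamma_\kappa(r,L)\leq\eta(1+L)$ for all $r,L>0$.
\end{Theorem}

\begin{proof}
Steps 1--3 prove the upper bounds, and Steps 4--5 the lower bounds.

\emph{Step 1: the feedback.} Let $\theta<1$, take $P,Y$ from Lemma \ref{lem:P}, and put $\varepsilon=\min\{1/C_0,1/(8N)\}$. Define, for $s\in\R$,
\begin{equation}\label{sched}
\lambda(s)=\begin{cases}(s_0^2+s^2)^{1/(2\theta)},&0<\theta<1,\\ s_0\cosh(\varepsilon s),&\theta=0,\end{cases}
\end{equation}
with $s_0$ so large that $\lambda(s)\geq\lambda_0$ and $|\lambda'(s)|\leq\varepsilon\lambda(s)$ for all $s$. Below, $P$ and $Y$ are evaluated at $\lambda(s)$. For $x\neq0$, let
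\[
\varphi(s,x)=\ln(x^TP^{-1}x)+2s .
\]
By \eqref{P3}, $1\leq\partial_s\varphi\leq3$. Hence $\varphi(\cdot,x)$ has a unique zero $s(x)$, which is smooth in $x\neq0$. With $s=s(x)$, define
\begin{equation}\label{law}
\kappa(x)=YP^{-1}x,\qquad V(x)=\frac{3}{2c_0}\int_{s}^\infty\frac{d\sigma}{\lambda(\sigma)},
\end{equation}
and set $s(0)=\infty$, $\kappa(0)=0$ and $V(0)=0$. By \eqref{P4} and $\lambda(s)\leq\lambda(0)e^{\varepsilon|s|}$,
\begin{equation}\label{size}
\big|s+\ln\|x\|\big|\leq\tfrac N2\ln\lambda(s)\leq C+\tfrac1{16}|s| .
\end{equation}
Thus $s(x)\to\infty$ exactly when $x\to0$, and for small $x$,
\begin{equation}\label{size2}
0.9\ln(1/\|x\|)\leq s(x)\leq1.1\ln(1/\|x\|).
\end{equation}
Since $\|\kappa(x)\|\leq\lambda^{2N}\|x\|\leq\lambda^{3N}e^{-s}\to0$ as $x\to0$, the map $\kappa$ is a feedback. The function $V$ is continuous and bounded, and it has a positive lower bound outside each neighborhood of the origin.

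\emph{Step 2: the Lyapunov inequalities.} Along any flow, away from the origin,
\begin{equation}\label{sdot}
\dot s=-\frac{2}{\partial_s\varphi}\,\frac{x^TP^{-1}\dot x}{x^TP^{-1}x}.
\end{equation}
In mode $F$ we have $\dot x=(AP+BY)P^{-1}x$, so \eqref{P1} gives $\dot s\geq\frac23c_0\lambda$. In mode $i$, \eqref{P2} gives $|\dot s|\leq2C_0\lambda^\theta$. Therefore
\begin{equation}\label{Vdot}
\dot V\leq-1\ \text{in mode }F,\quad \dot V\leq\tfrac{3C_0}{c_0}\lambda^{\theta-1}\ \text{in mode }i.
\end{equation}
As $s\to\infty$, both $V$ and $\lambda^{\theta-1}$ are $\asymp s^{1-1/\theta}$ if $\theta>0$, and $\asymp e^{-\varepsilon s}$ if $\theta=0$. Also, \eqref{size2} and Assumption \ref{ass} give $s(g_j(x))\geq s(x)/2$ for small $x$. It follows that, for some $\mu\geq1$ and all small $x\neq 0$,
\begin{equation}\label{Vgrow}
\dot V\leq\mu V\ \text{in mode }i,\qquad V(g_j(x))\leq\mu V(x)^\rho,
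\end{equation}
where $\rho=1$ if $\theta>0$ and $\rho=1/2$ if $\theta=0$. After increasing $\mu$, \eqref{Vgrow} holds for all $x\neq0$, by the bounds on $V$ in Step 1 and because $\lambda^{\theta-1}\leq1$.

\emph{Step 3: the activation time.} No solution leaves the origin, since $V$ decreases in mode $F$, the other modes are linear, and $g_j(0)=0$. Take a solution with $\nu\leq L$ and nonzero final state, and let $\bar V$ be the maximum of $V$ along it. The total increase of $V$ is at most $\mu L\bar V$, and its total decrease is at least $\tau$. Hence
\begin{equation}\label{tau}
\tau\leq(1+\mu L)\bar V .
\end{equation}
By \eqref{Vgrow}, $\bar V\leq e^{\mu L}V(x_0)$ if $\rho=1$. If $\rho=1/2$ and $V(x_0)\leq1$, then $\bar V\leq e^{\mu L}V(x_0)^{2^{-L}}$. These bounds give the uniform stability. Together with \eqref{size2}, \eqref{tau} and the asymptotics of $V$, they give the upper bounds in (i) and (ii).

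The constants $c_0,C_0$ do not depend on $s_0$. For large $s_0$, we thus have $V\leq\eta$ everywhere and, by \eqref{Vdot}, $\dot V\leq\eta$ in each mode $i$. The total increase of $V$ is then at most $\eta\nu$, and $\tau\leq\eta(1+\nu)$.

\emph{Step 4: a norm built from the solutions.} Now let $\theta$ be arbitrary, and fix any feedback $\kappa$ and $L>0$. Let $b\geq1$ bound $\|Ax+B\kappa(x)\|$ on the unit ball, let $M=\max_i\|D_i\|$, and write $\gamma=\gamma_\kappa(r,L)$. For $r\leq1/2$, the bound on the speed gives $\gamma\geq r/b$. This completes (i).

Let $\theta>0$ and $J=\ln(1/r)$, with $r$ so small that $J\geq\max\{1,L\}$ and $r\leq e^{-ML}/2$. We claim that
\begin{equation}\label{lower}
\gamma\geq\min\Big\{\frac{e^{-ML}}{2b},\ cL^{1/\theta}J^{1-1/\theta}\Big\},
\end{equation}
where $c$ depends only on the matrices. Since $\gamma$ is nondecreasing in $r$, this implies (iii) as well as the lower bound in (ii).

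Suppose that $\gamma<e^{-ML}/(2b)$. Let $\mathcal S$ be the set of solutions without jumps that have $\|x_0\|\leq r$ and $\nu\leq L$, including those of length zero. They all remain in the open unit ball. Indeed, a solution stopped on first reaching the unit sphere has $\tau\leq\gamma$, and Gronwall's inequality then bounds its final norm by $e^{ML}(r+b\gamma)<1$. By Peano's theorem, each member of $\mathcal S$ can therefore be prolonged in mode $F$ indefinitely.

Put $\lambda=J/\gamma$ and $\mu=4J/L$. For $\xi\in\mathcal S$ with final state $x_\xi$, define
\[
y_\xi=e^{\lambda\tau(\xi)-\mu\nu(\xi)}x_\xi,\qquad\|p\|_*=\sup_{\xi\in\mathcal S}|p^Ty_\xi| .
\]
If $x_\xi\neq0$, then $\lambda\tau(\xi)\leq J$, so the supremum is finite. The solutions of length zero give $\|p\|_*\geq r\|p\|$. Hence $\|\cdot\|_*$ is a norm. If $\nu(\xi)\geq L/2$, then $\|y_\xi\|\leq e^{J-2J}=r$. The supremum can thus be restricted to solutions with $\nu(\xi)\leq L/2$.

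\emph{Step 5: the hypotheses of Lemma \ref{lem:norm}.} Let $\nu(\xi)\leq L/2$. Since $1/\mu\leq L/2$, prolonging $\xi$ in mode $i$ for a time $t/\mu$, with $t\in[0,1]$, gives a member of $\mathcal S$. So the function $\psi(t)=p^Te^{tD_i/\mu}y_\xi$ satisfies $|\psi|\leq e\|p\|_*$ on $[0,1]$. By the Cayley--Hamilton theorem, $\psi$ solves a monic linear differential equation of order $n$ with constant coefficients. As $\mu\geq1$, these are bounded in terms of $n$ and $M$. By compactness of the sets of such coefficients and of normalized initial data, $|\psi'(0)|\leq C\max_{[0,1]}|\psi|$, with $C=C(n,M)\geq1$. Taking the supremum over $\xi$, we obtain
\[
\|D_i^Tp\|_*\leq Ce\mu\|p\|_*,\qquad p\in\R^n .
\]

Next, prolong any $\xi\in\mathcal S$ by a trajectory $x(t)$, $t\geq0$, of mode $F$, and put $y(t)=e^{\lambda\tau(\xi)-\mu\nu(\xi)}x(t)$. Then $y(0)=y_\xi$, and $|z^Ty(t)|\leq e^{-\lambda t}\|z\|_*$ for every $z\in\R^n$. For $p\in\cN$,
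\begin{equation}\label{der}
\tfrac{d}{dt}\,p^Ty(t)=(A^Tp)^Ty(t).
\end{equation}
Integrating over $[0,\infty)$ gives $|p^Ty_\xi|\leq\|A^Tp\|_*/\lambda$, and hence \eqref{N1}. For $q\in\cN$, \eqref{der} also gives $|q^Ty(t)-q^Ty_\xi|\leq t\|A^Tq\|_*$. Writing $A^Tp=q+(A^Tp-q)$ in \eqref{der} and integrating over $[0,h]$, we get
\[
h|q^Ty_\xi|\leq2\|p\|_*+h\|A^Tp-q\|_*+\tfrac{h^2}{2}\|A^Tq\|_* .
\]
Dividing by $h$ and minimizing over $h>0$ gives \eqref{N2}.

Lemma \ref{lem:norm} now yields $4CeJ/L\geq c_1(J/\gamma)^\theta$, that is, $\gamma\geq cL^{1/\theta}J^{1-1/\theta}$. This proves \eqref{lower}.
\end{proof}

The logarithmic law can be read from \eqref{sched}. At depth $s\approx\ln(1/\|x\|)$, mode $F$ descends at speed $\lambda(s)$, and the other modes climb at speed up to $\lambda(s)^\theta$. If $\lambda(s)^\theta$ grew like a power of $s$ greater than one, climbing at that speed from any depth would take bounded time. The choice $\lambda(s)\asymp s^{1/\theta}$ avoids this, and the descent from depth $s$ then takes a time of order $s^{1-1/\theta}$.

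\begin{Corollary}\label{cor}
Under Assumption \ref{ass}, the following are equivalent:
\begin{itemize}
\item[(a)] $\lim_{r\to0}\gamma_\kappa(r,L)=0$ for some feedback and some $L>0$;
\item[(b)] $\theta<1$;
\item[(c)] there are a feedback, a constant $\mu\geq1$ and a continuous positive definite $V$, of class $C^1$ away from the origin, such that for $x\neq0$ we have $\dot V\leq-1$ in mode $F$, $\dot V\leq\mu V$ in the other modes, and $V(g_j(x))\leq\mu V(x)$.
\end{itemize}
If $\theta>0$, no function $V$ as in (c) is H\"older continuous at the origin.
\end{Corollary}
\begin{proof}
Theorem \ref{th:main}(iii) gives (a)$\Rightarrow$(b). Steps 1 and 2 give (b)$\Rightarrow$(c); if $\theta=0$, carry them out with $1/2$ in place of $\theta$, for which \eqref{P2} still holds. Under (c), Step 3 gives $\tau\leq(1+\mu L)e^{\mu L}V(x_0)$, which implies (a). For a H\"older $V$, this would contradict the lower bound in Theorem \ref{th:main}(ii).
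\end{proof}

\begin{Remark}
If $\theta<1$, an arbitrarily small share of the time suffices for global FTS. Given $R>0$, take $\eta=1/(2R)$, and consider signals with $\nu\leq\nu_0+R\tau$ at all times. While the state is nonzero, $\tau\leq\eta(1+\nu)$, so that $\tau\leq(1+\nu_0)/R$ and $\nu\leq1+2\nu_0$. Hence the origin is stable, and it is reached within a time that is independent of the initial state and of the signal.
\end{Remark}

The gain of the feedback \eqref{law} grows slowly as $x\to0$. As a result, the index of the linearization also gives a test for nonlinear plants.

\begin{Theorem}\label{th:nl}
Let Assumption \ref{ass} hold and let $\theta<1$. Add to the flows of \eqref{sys} continuous terms that are, near the origin, $O(\|x\|^2+\|u\|^2)$ in mode $F$ and $O(\|x\|^2)$ in the other modes. With the feedback \eqref{law}, the upper bounds in Theorem \ref{th:main}(i) and (ii) remain valid, and so does the uniform stability.
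\end{Theorem}
\begin{proof}
By \eqref{P4} and \eqref{sdot}, $\|\nabla s(x)\|\leq2\lambda^{2N}/\|x\|$. The added terms have norm at most $C\lambda^{4N}\|x\|^2$. They thus change $\dot s$ by at most $C\lambda^{6N}\|x\|\leq C\lambda^{7N}e^{-s}$, which tends to zero with $x$ because $7N\varepsilon<1$. So, in a small sublevel set of $V$, we have $\dot V\leq-1/2$ in mode $F$, and \eqref{Vgrow} holds with a larger $\mu$. For small $r$, the bounds on $\bar V$ in Step 3 keep all solutions with $\nu\leq L$ in this set. Then \eqref{tau} holds with an additional factor $2$.
\end{proof}

The cases $\theta=0$ and $m=1$ can be decided by linear algebra. Let $W_0=\R^n$, and let $W_{k+1}\subseteq W_k$ be the smallest subspace that is invariant under all $D_i^T$ and contains $\{p\in W_k\cap\cN:A^Tp\in W_k\}$.

\begin{Proposition}\label{prop}
We have $\theta=0$ if and only if $W_n=\{0\}$. If $m=1$, choose coordinates in which mode $F$ satisfies $\dot x_k=x_{k+1}$ for $k<n$. Then $\theta=0$ if all $D_i$ are lower triangular, and $\theta\geq1$ otherwise.
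\end{Proposition}
\begin{proof}
The sublevel sets of an admissible weight $w$ of degree $0$ are invariant under all $D_i^T$. By (W1), $\max_{W_{k+1}}w\leq\max_{W_k}w-1$. So the $W_k$ decrease strictly until they vanish, and $W_n=\{0\}$. Conversely, if $W_n=\{0\}$, let $w=2^{n-k}$ on $W_k\setminus W_{k+1}$. This weight has degree $0$. It satisfies $w(A^Tp)\geq2w(p)$ and $w(p)\geq2$ for nonzero $p\in\cN$, which imply (W1) and (W2).

Let $m=1$. For $k<n$ we have $e_k\in\cN$ and $A^Te_k=e_{k+1}$, so every admissible weight has $w(e_{k+1})\geq w(e_k)+1$. The weight of a vector is then that of its last nonzero coordinate. A nonzero entry of $D_i$ above the diagonal therefore forces the degree to be at least $1$. If there is no such entry, then $W_k=\operatorname{span}\{e_1,\dots,e_{n-k}\}$ and $\theta=0$.
\end{proof}

\begin{Remark}
Unlike the conditions of \cite{gp1,gp2}, which apply to general nonlinear modes, the test $\theta<1$ involves no solutions and no dwell time, and for linear modes it is necessary. Loss of actuation, as in \cite{chitour}, is the case $D_1=A$. If $\operatorname{rank}B<n$, then (W1) gives $\theta\geq1$. In that case Theorem \ref{th:main}(iii) applies, in every dimension and to nonlinear feedback.
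\end{Remark}

\section{Examples}\label{sec:ex}
We write $w(y)$ for the weight of a coordinate $y$, viewed as an output.

\emph{Every rational index in $(0,1)$ occurs.} Fix integers $1\leq k<l$. Take coordinates $y_0,\dots,y_k,z_1,\dots,z_{l-1}$, and put $z_0=y_0$ and $z_l=y_k$. In mode $F$, let $\dot y_a=y_{a+1}$ for $a<k$, and give each other coordinate its own input. In the single unstable mode, let $\dot z_a=z_a+z_{a+1}$ for $0\leq a<l$, and $\dot y_a=y_a$ for $1\leq a\leq k$. An admissible weight of degree $d$ satisfies
\[
k\leq w(y_k)-w(y_0)\leq ld .
\]
The weight defined by $w(y_a)=a$ and $w(z_a)=ak/l$ has degree $k/l$. It satisfies (W1) with equality, so it is admissible (see Appendix \ref{app:rat}). Hence $\theta=k/l$.

For $k=1$ and $l=2$, the two modes are
\[
\dot x=\begin{bmatrix}x_3\\u_1\\u_2\end{bmatrix},\qquad
\dot x=\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix}x .
\]
Their optimal activation time is of order $1/\ln(1/\|x_0\|)$. This remains true if the jumps $x^+=-1.1x$ of \cite{gp1} are added.

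\emph{Condition (W2) cannot be dropped.} Let mode $F$ consist of two chains of integrators, $(y_0,y_1,y_2)$ and $(z_0,\dots,z_4)$, with $\dot y_2=u_1$ and $\dot z_4=u_2$. In the other mode, let $\dot z_0=y_0$, $\dot y_1=z_4$ and $\dot z_4=y_2$, with the remaining coordinates constant. The weight defined by
\[
w(z_a)=a,\quad w(y_0)=0,\quad w(y_1)=\tfrac72,\quad w(y_2)=\tfrac92
\]
satisfies (W1) and has degree $1/2$. However, an admissible weight of degree $d$ satisfies
\[
4-2d\leq w(y_1)-w(y_0)\leq w(y_2)-w(y_1)\leq2d,
\]
where the middle inequality is (W2). Thus $\theta\geq1$, and no feedback achieves a vanishing activation time.

\section{Conclusions and Future Work}\label{sec:con}
For hybrid systems with one controllable linear mode, unactuated linear modes and linearly bounded jumps, we showed that a single rational index decides whether a vanishing cumulative activation time can enforce convergence without dwell time. The index separates a power-law regime, a logarithmic regime in which we found the exact order, and a regime in which no continuous feedback succeeds.

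We have not determined the best power of $r$ when $\theta=0$. Other open directions are an efficient algorithm for computing $\theta$ in general, output feedback, and plants in which the unstable modes retain some inputs.

\appendices

\section{Proof of Lemma \ref{lem:rat}}\label{app:rat}
\begin{proof}
A weight that satisfies (W1) with equality also satisfies (W2). Indeed, $w(A^Tp-q)<w(q)$ implies $w(A^Tp)=w(q)$, so $w(p)=w(q)-1$, while $w(A^Tq)=w(q)+1$. By controllability, $w(p)=-\min\{k\geq0:B^T(A^T)^kp\neq0\}$ is such a weight. Hence $\theta<\infty$.

Every weight is given by a chain $\{0\}=E_0\subsetneq\dots\subsetneq E_h=\R^n$ of subspaces and numbers $w_1\leq\dots\leq w_h$, with $w=w_a$ on $E_a\setminus E_{a-1}$. Fix the chain, and consider the set of $(w_1,\dots,w_h,d)$ for which $w$ is admissible with degree at most $d$. Each instance of (W1) or of the degree condition is a non-strict linear inequality. Each instance of (W2) requires one of at most two such inequalities. All of them come from a finite list, with integer coefficients, that depends only on $h\leq n$. So the set is a finite union of rational polyhedra, and only finitely many sets arise as the chain varies. On each nonempty polyhedron, the minimum of $d\geq0$ is attained and rational.
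\end{proof}

\section{Proof of Lemma \ref{lem:P}}\label{app:P}
\begin{proof}
Let $w$ be admissible with degree $\theta$. The statement is invariant under a constant change of coordinates, up to a change of $N$. We may thus assume that $w(p)=\max\{w_k:p_k\neq0\}$ in the standard basis. Let $\Lambda=\Lambda_\lambda=\operatorname{diag}(\lambda^{w_k})$. Call a vector \emph{homogeneous} if all its nonzero coordinates have the same weight. For $p\neq0$, the leading part $\bar p=\lim_{\lambda\to\infty}\lambda^{-w(p)}\Lambda p$ is nonzero and homogeneous.

We look for assignable eigenvectors, with eigenvalues at most $-c_0\lambda$, that span $\R^n$ uniformly after scaling by $\Lambda^{-1}$. If $\cN=\{0\}$, then $P=I$ and $Y=-B^\dagger(A+\lambda I)$ suffice, so let $\cN\neq\{0\}$.

\emph{Step 1: an adapted basis.} The sublevel sets of $w(p)$ and of $w(A^Tp)$ form two flags in $\cN$. Any two flags in a finite-dimensional space admit a basis such that each subspace of either flag is spanned by part of it. Let $(v_a)$ be such a basis of $\cN$, and put $z_a=A^Tv_a$. The weight of a combination of the $v_a$, or of the $z_a$, is then the largest weight of a term in it. Consequently the $\bar v_a$ are linearly independent, and so are the $\bar z_a$. By (W1), the gaps $\delta_a=w(z_a)-w(v_a)$ are at least $1$.

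We claim that for every real $\delta$ the family
\[
\mathcal B(\delta)=(\bar v_a)_{\delta_a\leq\delta}\cup(\bar z_a)_{\delta_a>\delta}
\]
is linearly independent. Otherwise there is a relation
\[
\sum_{\delta_a\leq\delta}\alpha_a\bar v_a=\sum_{\delta_a>\delta}\alpha_a\bar z_a\neq0
\]
in which all nonzero terms have the same weight $\omega$. Put $q=\sum_{\delta_a\leq\delta}\alpha_av_a$ and $p=\sum_{\delta_a>\delta}\alpha_av_a$. Then $w(q)=\omega$ and $w(A^Tp-q)<\omega$. But $w(A^Tq)\leq\omega+\delta$ and $w(p)<\omega-\delta$, which contradicts (W2). We write $\mathcal B(\delta^-)$ for the family $(\bar v_a)_{\delta_a<\delta}\cup(\bar z_a)_{\delta_a\geq\delta}$, which equals $\mathcal B(\delta')$ for $\delta'$ slightly below $\delta$.

\emph{Step 2: limit subspaces.} Let $\delta$ be one of the gaps and let $c>0$. Let $Z_{\delta,c}(\lambda)$ be the matrix with columns
\[
\lambda^{-w(v_a)-\max\{\delta,\delta_a\}}\Lambda(z_a+c\lambda^\delta v_a).
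\]
Its range is $\Lambda(A^T+c\lambda^\delta I)\cN$, and its entries are linear combinations of nonpositive powers of $\lambda$. As $\lambda\to\infty$, the $a$-th column tends to
\[
c\bar v_a\ \ (\delta_a<\delta),\qquad\bar z_a+c\bar v_a\ \ (\delta_a=\delta),\qquad\bar z_a\ \ (\delta_a>\delta).
\]
Let $\mathcal R(\delta,c)$ be the span of these limits.

Consider a combination $y$ of the limits, with coefficients $\alpha_a$, such that the set $\mathcal I=\{a:\delta_a=\delta,\ \alpha_a\neq0\}$ is nonempty. Put $\omega_-=\min_{a\in\mathcal I}w(v_a)$ and $\omega_+=\max_{a\in\mathcal I}w(z_a)$, so that $\omega_-<\omega_+$. The component of $y$ of weight $\omega_-$ is a nontrivial combination of $\mathcal B(\delta)$, and its component of weight $\omega_+$ is a nontrivial combination of $\mathcal B(\delta^-)$. Hence $y$ is neither zero nor homogeneous. Together with Step 1, this has two consequences. First, $Z_{\delta,c}(\infty)$ has full column rank. Second, every homogeneous $y\in\mathcal R(\delta,c)$ satisfies
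\begin{equation}\label{hom}
y\in\operatorname{span}\{\bar v_a:\delta_a<\delta\}+\operatorname{span}\{\bar z_a:\delta_a>\delta\}.
\end{equation}

\emph{Step 3: their intersection is zero.} Let $\mathcal R$ be the intersection of the $\mathcal R(\delta,c)$ over all gaps $\delta$ and all $c>0$. Since $\Lambda_2\mathcal R(\delta,c)=\mathcal R(\delta,2^{-\delta}c)$, the space $\mathcal R$ is invariant under the diagonal matrix $\Lambda_2$. It is therefore spanned by homogeneous vectors. Let $y\in\mathcal R$ be homogeneous. We show, for the gaps $\delta$ in increasing order, that $y\in\operatorname{span}\{\bar z_a:\delta_a>\delta\}$. For the smallest gap this is \eqref{hom}. For a later gap, the previous step gives $y\in\operatorname{span}\{\bar z_a:\delta_a\geq\delta\}$, and the assertion follows from \eqref{hom} and the independence of $\mathcal B(\delta^-)$. For the largest gap we obtain $y=0$. So $\mathcal R=\{0\}$. By finite dimensionality, finitely many pairs $(\delta^{(l)},c^{(l)})$ already give a zero intersection.

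\emph{Step 4: the matrices.} Let $Z_l$ be the matrix associated with the $l$-th pair, and for large $\lambda$ let
\[
\Pi_l=I-Z_l(Z_l^TZ_l)^{-1}Z_l^T,\qquad\zeta_l=c^{(l)}\lambda^{\delta^{(l)}} .
\]
The matrix $H=\sum_l\Pi_l$ is smooth in $\lambda$, and $\lambda\partial_\lambda H$ is bounded by Step 2. By Step 3, $H$ converges to a positive definite matrix. Define
\[
P=\Lambda H\Lambda,\qquad Y=-B^\dagger\sum_l(A+\zeta_lI)\Lambda\Pi_l\Lambda .
\]
We have $\Pi_l\Lambda(A^T+\zeta_lI)p=0$ for $p\in\cN$. The range of $(A+\zeta_lI)\Lambda\Pi_l$ thus lies in $\cN^\perp$, which is the range of $B$. Therefore
\[
AP+BY=-\sum_l\zeta_l\Lambda\Pi_l\Lambda\preceq-c_0\lambda P,
\]
with $c_0=\min_lc^{(l)}$. This is \eqref{P1}.

For large $\lambda$, the norms $\|P^{-1/2}x\|$ and $\|\Lambda^{-1}x\|$ are uniformly equivalent. If the entry $(k,k')$ of $D_i$ is nonzero, then $w_{k'}\leq w_k+\theta$. So $\|\Lambda^{-1}D_i\Lambda\|\leq C\lambda^\theta$, which gives \eqref{P2}. With $\Omega=\operatorname{diag}(w_k)$,
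\[
\lambda\partial_\lambda P=\Lambda(\Omega H+H\Omega+\lambda\partial_\lambda H)\Lambda,
\]
which gives \eqref{P3}. Finally, $P$, $P^{-1}$ and $Y$ grow at most polynomially in $\lambda$, which gives \eqref{P4}.
\end{proof}

\section{Proof of Lemma \ref{lem:norm}}\label{app:norm}
We use Hoffman's bound \cite{hoffman}: for every real matrix $G$ there is a constant $C_G$ such that the distance from any $\xi$ to the cone $\{\xi':G\xi'\leq0\}$ is at most $C_G\|(G\xi)_+\|$. Here the inequality and the positive part are taken componentwise.

\begin{proof}
The claim is trivial if $\theta=0$. Let $\theta>0$, and suppose that it fails. Then there are norms $\|\cdot\|_k$ and numbers $\lambda_k,\mu_k$ satisfying the hypotheses, with $\mu_k/\lambda_k^\theta\to0$. In particular, $\lambda_k\to\infty$.

Fix a nonprincipal ultrafilter $\mathcal U$ on the positive integers. For nonzero $p$ and $q$, the ratio $\|p\|_k/\|q\|_k$ has a limit in $[0,\infty]$ along $\mathcal U$. For each $q\neq0$, the set
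\[
\{p:\textstyle\lim_{\mathcal U}\|p\|_k/\|q\|_k<\infty\}
\]
is a subspace containing $q$, and any two of these subspaces are nested. They therefore form a finite chain $E_1\subsetneq\dots\subsetneq E_h=\R^n$. Put $E_0=\{0\}$, and say that the vectors in $E_a\setminus E_{a-1}$ have level $a$ and that $0$ has level $0$. The limit of the ratio is positive and finite if $p$ and $q$ have the same level, and it is zero if $p$ has the lower level. Choose a vector $f_a$ of each level $a\geq1$, and put
\[
\xi_k=(\ln\|f_1\|_k,\dots,\ln\|f_h\|_k,\ln\lambda_k,\ln\mu_k).
\]

For a point $(w_1,\dots,w_h,\ell,d)$, write $w(p)=w_a$ when $p$ has level $a\geq1$. Let $\mathcal C$ be the cone defined by $w_1\leq\dots\leq w_h$, by $d\geq0$, and by the following inequalities:
\begin{itemize}
\item $w(A^Tp)\geq w(p)+\ell$, for nonzero $p\in\cN$;
\item $2w(q)\leq w(p)+w(A^Tq)$, for nonzero $p,q\in\cN$ such that $A^Tp-q$ has lower level than $q$;
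\item $w(D_i^Tp)\leq w(p)+d$, whenever $D_i^Tp\neq0$.
\end{itemize}
Each inequality depends only on the levels involved, so there are finitely many distinct ones. For each of them, fix vectors that produce it, and take logarithms in \eqref{N1}, \eqref{N2} or \eqref{N3}, respectively. In \eqref{N2}, the term $\|A^Tp-q\|_k$ is at most $\|q\|_k/2$ for all $k$ in a member of $\mathcal U$, so it can first be absorbed on the left. We find that $\xi_k$ satisfies all the inequalities defining $\mathcal C$ up to one additive constant, for all $k$ in a member of $\mathcal U$, and hence for infinitely many $k$.

By Hoffman's bound, each such $\xi_k$ is within a fixed distance $C$ of a point $(w_1,\dots,w_h,\ell,d)\in\mathcal C$. For large $k$ we have $\ell>0$. Then $w/\ell$ is a weight that satisfies (W1) and has degree at most $d/\ell$. It also satisfies (W2), because a strictly smaller weight implies a strictly lower level. Hence $d\geq\theta\ell$, and so
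\[
\ln\mu_k\geq\theta\ln\lambda_k-(1+\theta)C
\]
for infinitely many $k$. This contradicts $\mu_k/\lambda_k^\theta\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{goebel} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{zhai} G. Zhai, B. Hu, K. Yasuda, and A. N. Michel, ``Stability analysis of switched systems with stable and unstable subsystems: An average dwell time approach,'' \emph{Int. J. Systems Science}, vol. 32, 2001.
\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol. 38, 2000.
\bibitem{li} Y. Li and R. G. Sanfelice, ``Finite time stability of sets for hybrid dynamical systems,'' \emph{Automatica}, vol. 100, 2019.
\bibitem{gp1} K. Garg and D. Panagou, ``Finite-time stability of hybrid systems: A multiple generalized Lyapunov functions approach,'' arXiv:1906.09109, 2019.
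\bibitem{gp2} K. Garg and D. Panagou, ``Finite-time stability of switched and hybrid systems with unstable modes,'' arXiv:1901.08513, 2019.
\bibitem{labbadi} M. Labbadi, A. Polyakov, and D. Efimov, ``Accelerated stabilization of switched linear MIMO systems using generalized homogeneity,'' arXiv:2602.08903, 2026.
\bibitem{picchiotti} F. Picchiotti, T. Alves Lima, and A. Girard, ``Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems,'' arXiv:2604.26455, 2026.
\bibitem{chitour} Y. Chitour and M. Sigalotti, ``On the stabilization of persistently excited linear systems,'' \emph{SIAM J. Control Optim.}, vol. 48, 2010.
\bibitem{sussmann} H. J. Sussmann and P. V. Kokotovi\'c, ``The peaking phenomenon and the global stabilization of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{kautsky} J. Kautsky, N. K. Nichols, and P. Van Dooren, ``Robust pole assignment in linear state feedback,'' \emph{Int. J. Control}, vol. 41, 1985.
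\bibitem{korobov} V. I. Korobov, ``A general approach to the solution of the bounded control synthesis problem in a controllability problem,'' \emph{Mat. Sbornik}, vol. 109, 1979.
\bibitem{polyakov} A. Polyakov, D. Efimov, and W. Perruquetti, ``Finite-time and fixed-time stabilization: Implicit Lyapunov function approach,'' \emph{Automatica}, vol. 51, 2015.
\bibitem{rota} G.-C. Rota and G. Strang, ``A note on the joint spectral radius,'' \emph{Indag. Math.}, vol. 22, 1960.
\bibitem{landau} E. Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen,'' \emph{Proc. London Math. Soc.}, vol. 13, 1913.
\bibitem{mumford} D. Mumford, J. Fogarty, and F. Kirwan, \emph{Geometric Invariant Theory}, 3rd ed. Springer, 1994.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\end{thebibliography}

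\end{document}
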